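# How Many Krylov Subspaces Does a Multiparameter Problem Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zikatanov and Zuo reduce a parametric PDE with $J>2$ affine terms by projecting it onto a sum of $L$ Krylov subspaces, each generated at one parameter instance. We ask whether $L$ can stay fixed as the accuracy increases and the mesh is refined. We consider positive-definite problems with an exact preconditioner, in exact arithmetic. For almost every preconditioning parameter, we determine, up to a factor $J-1$, how many instances make the sum contain the Krylov subspace of every parameter. For stacks and fans of $J$ mirror-image cells with mirror-image meshes, $O(J^4)$ generic instances suffice. For the $2\times2$ checkerboard with symmetric meshes and the Laplace preconditioner, the number needed for uniform convergence is exactly three. On a compact parameter set with nonempty interior, almost every triple converges exponentially, uniformly in the mesh and the source, and no pair converges uniformly.

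**Key words.** reduced basis method, parametric PDEs, sums of Krylov subspaces, thermal block, Hilbert function, principal angles

## 1. Introduction

Design and uncertainty studies require the solution of a discretized PDE $\mathbb A(\mu)\mathbf u_\mu=\mathbf f$ for many parameters $\mu$. Reduced basis methods construct one small subspace offline and solve all these problems in it. The *Reduced Conjugate Gradient Basis Method* (RCGBM) of Li, Zikatanov and Zuo [10] obtains this subspace from $m$ steps of the Preconditioned Conjugate Gradient (PCG) method at a single parameter instance. If $\mathbb A(\mu)$ has two affine terms and the preconditioner is $\mathbb A(\mu_0)^{-1}$, this one Krylov subspace contains those of all parameters. The PCG error bound then holds for the whole family.

For $J>2$ terms, [10] proposes the mRCGBM, which adds up the Krylov subspaces of $L$ instances, and gives no analysis. Its test on a $2\times2$ checkerboard with $m=15$ reports errors of about $2\cdot10^{-1}$, $3\cdot10^{-4}$ and $2\cdot10^{-8}$ for $L=1,2,3$. The last number is surprising. The Taylor term of order $k$ of $\mathbf u_\mu$ can contribute $\binom{k+J-2}{J-2}$ new directions, whereas the method gains only $L$ directions per step. It is therefore natural to ask *when a fixed number of Krylov subspaces suffices, and how small that number can be*.

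We give three answers.

1. For almost every $\mu_0$, the number of instances that restores the two-term invariance is comparable to $\max_k D_k/k$, where $D_k$ is the dimension of the $k$-th Taylor space. Moreover, if $L$ instances restore it for $L+1$ steps, then $L$ generic instances restore it for all steps (Theorem 2.2).
2. For stacks and fans of mirror-image cells and meshes, this number is $O(J^4)$, whatever the mesh size, source and accuracy (Theorem 3.1).
3. For the checkerboard with symmetric meshes and the Laplace preconditioner, three generic instances converge exponentially, uniformly in the mesh and the source (Theorem 4.4). Two instances never converge uniformly on a parameter set with interior (Theorem 4.5). Six generic instances give an explicit rate (Theorem 4.3).

Taylor spaces are the basis of multiparameter moment matching [6]. Autio and Hannukainen [1] construct "compound" spaces containing the Krylov subspaces of all parameters and deduce PCG-type bounds. The closest result to ours is due to Bachmayr and Cohen [2, Theorem 4.1]. Using a parity decomposition, which we also use, they show that the Taylor polynomial of degree $k$ for the checkerboard has rank at most $8k+5$. We lower this to $\lfloor 9k/2\rfloor+4$. These constructions combine the different affine terms in one recursion, while our question concerns independent runs of an ordinary PCG code.

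Section 2 treats general affine families. Section 3 applies the result to partitions generated by reflections, and Section 4 is devoted to the checkerboard.

## 2. Parametric Problems with Several Affine Terms

Let $J\ge2$ and $\mathbb R_+=(0,\infty)$. We assume that
$$\mathbb A(\mu)=\nu_1\mathbb A_1+\dots+\nu_J\mathbb A_J\in\mathbb R^{n\times n}$$
is symmetric and positive-definite for all $\mu=(\nu_1,\dots,\nu_J)\in\mathbb R_+^J$. Fix $\mu_0\in\mathbb R^J_+$ and set
$$\mathbb B=\mathbb A(\mu_0)^{-1},\qquad T(\mu)=\mathbb B\mathbb A(\mu),\qquad \mathbf g=\mathbb B\mathbf f,$$
$$\mathcal K_m(\mu)={\rm Span}\{T(\mu)^k\mathbf g:0\le k<m\}.$$

**Algorithm (mRCGBM [10]).**

- *Input:* instances $\mu_1,\dots,\mu_L\in\mathbb R^J_+$ and an integer $m\ge1$.
- *Offline stage:* run PCG at each instance and form $\mathcal S_m=\mathcal K_m(\mu_1)+\dots+\mathcal K_m(\mu_L)$.
- *Online stage:* given $\mu$, return the Galerkin approximation $\hat{\mathbf u}_\mu\in\mathcal S_m$ of $\mathbf u_\mu$.

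### 2.1. Invariance of Sums of Krylov Subspaces

Define
$$\mathcal T_m=\sum_{\mu\in\mathbb R^J}\mathcal K_m(\mu),\qquad D_m=\dim\mathcal T_m,\qquad H_k=D_{k+1}-D_k,\qquad L_m=\max_{0\le k<m}H_k,$$
with $\mathcal T_0=\{0\}$. The space $\mathcal T_m$ is spanned by the coefficients of the polynomials $\mu\mapsto T(\mu)^k\mathbf g$, $k<m$. We call the instances *invariant up to depth $m$* if $\mathcal S_k=\mathcal T_k$ for all $k\le m$. In that case $\mathcal S_m\supset\mathcal K_m(\mu)$, so Galerkin optimality and the PCG estimate give
$$\|\mathbf u_\mu-\hat{\mathbf u}_\mu\|_{\mathbb A(\mu)}\le2\left(\frac{\sqrt{\kappa(\mu)}-1}{\sqrt{\kappa(\mu)}+1}\right)^m\|\mathbf u_\mu\|_{\mathbb A(\mu)},\qquad\mu\in\mathbb R_+^J.\tag{2.1}$$
Here $\kappa(\mu)$ is the ratio of the extreme eigenvalues of $T(\mu)$.

The next lemma uses only that $T(\mu)$ is an operator on a real vector space and depends linearly on $\mu$.

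**Lemma 2.1.** *If $L<L_m$, no choice of $L$ instances is invariant up to depth $m$. If $L\ge L_m$, almost every choice is.*

*Proof.* By induction on $k$, invariance holds if and only if, for each $k<m$, the vectors $T(\mu_l)^k\mathbf g$, $1\le l\le L$, span $\mathcal T_{k+1}/\mathcal T_k$. This requires $L\ge H_k$. Conversely, the vectors $T(\mu)^k\mathbf g$, $\mu\in\mathbb R^J$, span this quotient, so some $H_k$ of them form a basis. Hence the determinant of $T(\mu_1)^k\mathbf g,\dots,T(\mu_{H_k})^k\mathbf g$ in the quotient is a nonzero polynomial in the instances. Its zero set is a null set. ∎

### 2.2. The Number of Instances

A bound on $D_m$ controls only the average of the $H_k$, while Lemma 2.1 needs their maximum. For generic $\mu_0$ the two are comparable. The reason is the classical prolongation property of osculating spaces (cf. [7]), which we prove in the form needed.

In this subsection $\mathbf f\neq0$ may also be a matrix. Invariance for the identity matrix $\mathbf f=\mathbb I$ implies invariance for every source vector.

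**Theorem 2.2.** *For almost every $\mu_0\in\mathbb R^J_+$, the following hold.*

*(i) For every $m\ge1$,*
$$\max_{1\le k\le m}\frac{D_k}{k}\le L_m\le(J-1)\max_{1\le k\le m}\frac{D_k}{k}.$$

*(ii) If some $L$ instances are invariant up to depth $L+1$, then almost every choice of $L$ instances is invariant up to every depth.*

*Proof.* For small $y$ we have $\mathbf u_{\mu_0+y}=\sum_k(-T(y))^k\mathbf g$. Thus $\mathcal T_m$ is spanned by the derivatives of $\mathbf u_\mu$ of order less than $m$ at $\mu_0$. These derivatives are rational in $\mu_0$. Outside a countable union of proper algebraic sets, every $D_m$ therefore takes its maximal value as a function of $\mu_0$. Fix such a point.

Let $\mathfrak I_k$ be the space of homogeneous $p\in\mathbb R[\xi_1,\dots,\xi_J]$ of degree $k$ with $p(\partial)\mathbf u_{\mu_0}\in\mathcal T_k$. Its codimension is $H_k$. We claim that $\mathfrak I=\bigoplus_k\mathfrak I_k$ is an ideal.

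Given $p\in\mathfrak I_k$, add terms of lower degree to obtain $P$ with $P(\partial)\mathbf u_{\mu_0}=0$. Choose derivatives $\mathbf b_i(\mu)$ of order at most $k$ that form a basis of $\mathcal T_{k+1}$ at $\mu_0$. By maximality of $D_{k+1}$, they remain a basis of the span of all such derivatives near $\mu_0$. Hence
$$P(\partial)\mathbf u_\mu=\sum_ic_i(\mu)\mathbf b_i(\mu)$$
with smooth $c_i$ vanishing at $\mu_0$. Differentiating at $\mu_0$ gives $\partial_jP(\partial)\mathbf u_{\mu_0}\in\mathcal T_{k+1}$. So $\xi_jp\in\mathfrak I_{k+1}$, which proves the claim.

Euler's identity $\sum_j\nu_j\partial_j\mathbf u_\mu=-\mathbf u_\mu$ shows that $\mathfrak I_1\ne0$. Consequently $(H_k)$ is the Hilbert function of a graded quotient of a polynomial ring in $d=J-1$ variables. We use two theorems of Macaulay on such functions [4, Section 4.2]:

- There is a set $\Delta\subset\mathbb N_0^d$, closed under decreasing any coordinate, with exactly $H_k$ elements of degree $k$ for every $k$.
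- If $k\ge1$ and $H_k\le k$, then $H_{k+1}\le H_k$.

Fix $i\le d$. For each $\iota\in\Delta$ of degree $k$, decreasing the $i$-th coordinate produces $\iota_i+1$ elements of $\Delta$, counting $\iota$ itself. These segments are disjoint for different $\iota$ of degree $k$. Therefore $\sum_\iota(\iota_i+1)\le D_{k+1}$. Summing over $i$ gives
$$(k+d)H_k\le d\,D_{k+1}.$$
This proves the upper bound in (i). The lower bound follows from $D_k=H_0+\dots+H_{k-1}$.

Under the hypothesis of (ii), Lemma 2.1 gives $H_k\le L$ for $k\le L$. Macaulay's second theorem extends this to all $k$. Applying Lemma 2.1 for each $m$ completes the proof. ∎

## 3. Partitions Generated by Reflections

Consider $-\nabla\cdot(\alpha_\mu\nabla u)=f$ with homogeneous Dirichlet conditions and $\alpha_\mu|_{\Omega_j}=\nu_j$. Suppose that all $\Omega_j$ are copies of one meshed cell, glued to each other only along copies of two faces $\Gamma_1,\Gamma_2$.

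Let $W$ be the finite element space of the cell, with zero boundary values away from these faces, equipped with the Dirichlet inner product. Let $W_i\subset W$ consist of the functions vanishing on $\Gamma_i$. A global function is an element of $W^J=W\otimes\mathbb R^J$. The conditions on its $J$ traces on $\Gamma_i$ are described by a subspace $E_i\subset\mathbb R^J$. Thus the finite element space and the bilinear forms are
$$\mathcal H=\bigcap_{i=1}^2\big(W_i\otimes\mathbb R^J+W\otimes E_i\big),\qquad a_j(v,w)=(v_j,w_j)_W.\tag{3.1}$$
Put $r=\dim E_1+\dim E_2$. Two examples are a stack of $J$ layers, with $r=J-1$, and a fan of an even number $J$ of sectors around a point or an axis, with $r=J$. In both, each cell and its mesh are mirror images of the neighbouring ones.

We use the theorem on principal angles between two subspaces (cf. [8]). It states that $W$ is an orthogonal sum of lines and planes that are invariant under the orthogonal projections onto $W_1$ and $W_2$. Each line is contained in or orthogonal to each $W_i$, which gives four types. Each plane meets $W_i$ in a line spanned by a unit vector $e_i$, and $c=(e_1,e_2)_W\in(0,1)$. Accordingly, $\mathcal H$ splits into *blocks* that are orthogonal for every $a_j$.

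**Theorem 3.1.** *Consider (3.1) and let $L\ge(J-1)(r^3+4J^2)$. For almost every $(\mu_0,\mu_1,\dots,\mu_L)$, estimate (2.1) holds for all $m$, $\mu$ and $\mathbf f$. The exceptional null set may depend on the mesh.*

*Proof.* The block of a plane is $e_1\otimes E_2+e_2\otimes E_1$. In fixed bases of $E_1,E_2$, the form $\sum_j\nu_ja_j$ has an $r\times r$ matrix $A(\mu,c)$ that is affine in $c$. On this block, $T(\mu)=A(\mu_0,c)^{-1}A(\mu,c)$. For $k<m$, the matrix
$$\det A(\mu_0,c)^{m-1}\,T(\mu)^k$$
is therefore a polynomial in $c$ of degree at most $r(m-1)$, and this polynomial is the same for all planes.

The block of a line has dimension at most $J$, and the action of $T(\mu)$ on it depends only on the type of the line. For $\mathbf f=\mathbb I$ we obtain
$$D_m\le r^2\big(r(m-1)+1\big)+4J^2\le(r^3+4J^2)m.$$
Theorem 2.2(i) and Lemma 2.1 finish the proof. ∎

## 4. The Checkerboard Problem

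Let $\Omega=(-1,1)^2$, with quadrants numbered counterclockwise from $\Omega_1=(0,1)^2$. Throughout this section $\mu_0=(1,1,1,1)$, as in [10]. The space $\mathcal H\subset H^1_0(\Omega)$ consists of Lagrange elements on a *symmetric mesh*, meaning one that is aligned with both axes and symmetric about them. Linear elements on a uniform grid aligned with the axes are covered whichever way the diagonals run, since the $\mathbb A_j$ do not depend on that choice. We write $|\cdot|_1$ for the $H^1$ seminorm.

### 4.1. A Mesh-Independent Model

Let
$$\chi_0=(1,1,1,1),\quad\chi_1=(1,-1,-1,1),\quad\chi_2=(1,1,-1,-1),\quad\chi_3=\chi_1\chi_2,$$
with products taken entrywise. Write
$$\mu=\bar\nu\chi_0+\tau,\qquad\tau=\alpha\chi_1+\beta\chi_2+\gamma\chi_3.$$
With $\Gamma_i\subset\{x_i=0\}$, splitting into even and odd parts gives
$$\mathcal H=(W\otimes\chi_0)\oplus(W_1\otimes\chi_1)\oplus(W_2\otimes\chi_2)\oplus\big((W_1\cap W_2)\otimes\chi_3\big).$$
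The operator $T(\mu)$ is multiplication by $\mu$ in $W\otimes\mathbb R^4$, followed by orthogonal projection onto $\mathcal H$.

The block of a plane is spanned by $e_i\otimes\chi_0/2$ and $e_i\otimes\chi_i/2$, $i=1,2$. We identify these vectors isometrically with
$$e_1=(1,0,0,0)^\top,\quad e_2=(c,\sqrt{1-c^2},0,0)^\top,\quad z_1=(0,0,1,0)^\top,\quad z_2=(0,0,0,1)^\top.$$
Write $v\odot w=vw^\top+wv^\top$. On this block $T(\mu)=\bar\nu I+t$, where
$$t=\alpha X+\beta Y+\gamma Z,\qquad X=e_1\odot z_1,\quad Y=e_2\odot z_2,\quad Z=c\,z_1\odot z_2.$$

A line in $W_1\cap W_2$ gives a block on which $T(\mu)={\rm diag}(\mu)$. The other three types of lines give restrictions of $\bar\nu I+t$ to invariant subspaces. These are ${\rm Span}\{e_1,z_1\}$ and ${\rm Span}\{e_2,z_2\}$ at $c=0$, and the second coordinate axis at $c=1$.

We may therefore compute with the pairs $\tilde t=(t;\tau)$ in the algebra
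$$\mathfrak A=C\big([0,1];\mathbb R^{4\times4}\big)\oplus\mathbb R^4,$$
equipped with the supremum norm. Sums, products and inverses of the elements $\bar\nu+\tilde t$ correspond to the same expressions in the operators $T(\mu)$. On every symmetric mesh, the operator norm of such an expression with respect to $|\cdot|_1$ is at most its norm in $\mathfrak A$.

Put $s=c^2$, $U=c\,e_2\odot z_1$ and $V=c\,e_1\odot z_2$. We have
$$XY=c\,z_1z_2^\top,\quad XZ=c\,e_1z_2^\top,\quad YZ=c\,e_2z_1^\top,\quad c\,e_1\odot e_2=X^2+Y^2-Z^2-(1-s)I.$$
Multiplying out yields
$$t^2=\alpha^2X^2+\beta^2Y^2+\gamma^2Z^2+\alpha\beta Z+\beta\gamma U+\alpha\gamma V,\tag{4.1}$$
$$\begin{aligned}t^3={}&\alpha^3X+\beta^3Y+(\alpha^2+\beta^2)\gamma Z+s(\gamma^2t+\alpha\beta\gamma I)\\&+\alpha\beta\big[\beta U+\alpha V+\gamma(X^2+Y^2+Z^2-I)\big].\end{aligned}\tag{4.2}$$
A Schur complement with respect to the first two coordinates gives
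$$\det(\lambda I-t)=(\lambda^2-\alpha^2)(\lambda^2-\beta^2)-s(\gamma\lambda+\alpha\beta)^2.\tag{4.3}$$

Define real vector spaces of matrix functions by
$$G_1={\rm Span}\{I,X,Y,Z\},\qquad G_2=G_1+{\rm Span}\{X^2,Y^2,Z^2,U,V\},$$
$$G_k=G_{k-1}+sG_{k-2},\qquad k\ge3.$$
The nine generators of $G_2$ are linearly independent at each $c\in(0,1)$. Indeed, $X,Y,U,V$ span the off-diagonal $2\times2$ block. The upper left blocks of $I,X^2,Y^2$ are independent, since $e_1,e_2$ are neither parallel nor orthogonal. Finally, $Z$ and $Z^2$ are independent and vanish outside the lower right block. It follows that $\dim G_k=\lfloor9k/2\rfloor$.

Let $Q(\mu)=(\bar\nu I+t)^{-1}$ and
$$\delta(\mu)=\frac{(\nu_1\nu_3-\nu_2\nu_4)^2}{(\nu_1+\nu_2)(\nu_2+\nu_3)(\nu_3+\nu_4)(\nu_4+\nu_1)}\in[0,1).$$
This quantity also occurs in the theory of four-phase composites [5]. By (4.3), $\det(\bar\nu I+t)$ is a positive constant times $1-\delta(\mu)s$. By the Cayley–Hamilton theorem, the adjugate is a linear combination of $I,t,t^2,t^3,sI,st$. Hence
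$$\big(1-\delta(\mu)s\big)Q(\mu)\in G_3.\tag{4.4}$$

Let $\mathcal F_k\subset\mathfrak A$ be the span of all powers $\tilde t^{\,i}$ with $0\le i\le k$ and $(\alpha,\beta,\gamma)\in\mathbb R^3$.

**Lemma 4.1.** *For $k\ge1$, the first components of $\mathcal F_k$ form $G_k$, and $\dim\mathcal F_k/\mathcal F_{k-1}\le6$. For $k\ge4$, we have $\mathcal F_k=G_k\oplus\mathbb R^4$.*

*Proof.* The case $k=1$ is clear. We show that for $k\ge2$ the powers $t^k$ lie in $G_k$ and span it modulo $G_{k-1}$. For $k=2,3$, compare coefficients in (4.1) and (4.2). For $k\ge4$, (4.3) gives
$$t^k=(\alpha^2+\beta^2+s\gamma^2)t^{k-2}+2s\alpha\beta\gamma\,t^{k-3}-(1-s)\alpha^2\beta^2t^{k-4}.\tag{4.5}$$
Thus $t^k\equiv\gamma^2s\,t^{k-2}$ modulo $G_{k-1}$. Restricting to $\gamma\neq0$ does not change the span of the $t^{k-2}$, so the claim follows by induction.

Let $N_k=\{v\in\mathbb R^4:(0;v)\in\mathcal F_k\}$. We read off elements of $\mathcal F_k$ from the coefficients of $\tilde t^{\,k}$.

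- The space $\mathcal F_2$ contains $(Z;\chi_3)$ and $(Z;2\chi_3)$, so $\chi_3\in N_2$. It also contains $(U;2\chi_1)$, $(V;2\chi_2)$ and $(Z^2;\chi_0)$.
- The coefficients of $\alpha\beta^2$ and $\alpha^2\beta$ in $\tilde t^{\,3}$ are $(U;3\chi_1)$ and $(V;3\chi_2)$. So $\chi_1,\chi_2\in N_3$.
- The coefficient of $\alpha^2\beta^2$ in $\tilde t^{\,4}$ is $(X^2+Y^2-(1-s)I;6\chi_0)$, by (4.5). Subtracting it from the coefficient of $\alpha\beta\gamma$ in $\tilde t^{\,3}$ leaves $(Z^2;0)$. So $N_4=\mathbb R^4$.

It remains to bound the increments. There are six quadratic monomials. Of the ten cubic coefficients, those of $\alpha^3,\beta^3,\alpha^2\gamma,\beta^2\gamma$ already lie in $\mathcal F_2$. For $k\ge4$, the increment is $\dim G_k/G_{k-1}+\dim N_k/N_{k-1}\le5+1$. ∎

Since $\mathcal T_{k+1}=\mathcal F_k\mathbf g$, we obtain the rank bound mentioned in the introduction.

**Corollary 4.2.** *For every symmetric mesh and every source, the Taylor coefficients of $\mathbf u_\mu$ at $\mu_0$ of order at most $k$ span a space of dimension at most $\lfloor9k/2\rfloor+4$.*

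### 4.2. Convergence with Six Krylov Subspaces

**Theorem 4.3.** *For almost every $(\mu_1,\dots,\mu_6)$, the following holds for all symmetric meshes, all $\mathbf f$ and all $\mu\in\mathbb R_+^4$. Estimate (2.1) is valid for every $m$, and for $m\ge5$,*
$$\|\mathbf u_\mu-\hat{\mathbf u}_\mu\|_{\mathbb A(\mu)}\le2\,q(\mu)^{\lfloor m/2\rfloor-1}\|\mathbf u_\mu\|_{\mathbb A(\mu)},\qquad q(\mu)=\frac{1-\sqrt{1-\delta(\mu)}}{1+\sqrt{1-\delta(\mu)}}.$$

*Proof.* Apply Lemma 2.1 to left multiplication in $\mathfrak A$, with the unit as starting vector. By Lemma 4.1, for almost every choice of instances and every $m$, each element of $\mathcal F_{m-1}$ has the form $\sum_{l=1}^6p_l(\tilde t_l)$ with $\deg p_l<m$. Hence $\mathcal S_m=\mathcal F_{m-1}\mathbf g=\mathcal T_m$, and (2.1) follows.

Let $j=\lfloor m/2\rfloor-1$ and $\delta=\delta(\mu)$. If $\delta=0$, set $p=0$. Otherwise set $p(s)=C_j(2s-1)/C_j(2/\delta-1)$, where $C_j$ is the Chebyshev polynomial. Then $|p|\le2q(\mu)^j$ on $[0,1]$, and $(1-p(s))/(1-\delta s)$ is a polynomial of degree less than $j$. By (4.4),
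$$(1-p(s))Q(\mu)\in G_{2j+1}\subset G_{m-1}.$$
Since $m\geq5$, the pair $\big((1-p(s))Q(\mu);1/\mu\big)$ belongs to $\mathcal F_{m-1}$. Applying it to $\mathbf g$ gives some $\mathbf v\in\mathcal S_m$. On each block, $\mathbf u_\mu-\mathbf v$ equals either $0$ or $p(c^2)\mathbf u_\mu$. The blocks are $\mathbb A(\mu)$-orthogonal, so Galerkin optimality gives the estimate. ∎

The factor $q(\mu)$ need not deteriorate with the contrast. Suppose, after relabelling, that $\nu_1\nu_3\ge\nu_2\nu_4$. Then
$$\delta(\mu)\le\prod_{i\in\{1,3\}}\prod_{j\in\{2,4\}}\frac{\nu_i}{\nu_i+\nu_j}.$$
Unless $\min(\nu_1,\nu_3)>\max(\nu_2,\nu_4)$, this gives $\delta\le1/2$ and $q\le3-2\sqrt2$.

### 4.3. Convergence with Three Krylov Subspaces

Three Krylov subspaces supply only $3m$ elements of $\mathfrak A$, so they cannot span $\mathcal F_{m-1}$ for large $m$. We use instead that (4.3) is linear in $s$, which makes $s$ a rational function of a single instance.

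Let $(\alpha_l,\beta_l,\gamma_l)$ and $\tilde t_l=(t_l;\tau_l)$ correspond to $\mu_l$, and put
$$R_l(\lambda)=\frac{(\lambda^2-\alpha_l^2)(\lambda^2-\beta_l^2)}{(\gamma_l\lambda+\alpha_l\beta_l)^2}.$$
We call $(\mu_1,\mu_2,\mu_3)$ *admissible* if the following hold.

- (a) $\alpha_l\beta_l(\gamma_l^2-\alpha_l^2)(\gamma_l^2-\beta_l^2)\ne0$ for $l=1,2,3$.
- (b) The vectors $(\alpha_l,\beta_l,\gamma_l)$ span $\mathbb R^3$, and the vectors $(\alpha_l^2-\gamma_l^2,\beta_l^2-\gamma_l^2)$ span $\mathbb R^2$.
- (c) The eight entries of $R_1(\tau_1)$ and $R_2(\tau_2)$ are distinct.

An example is $(1,2,4,8)$, $(1,4,2,8)$, $(1,2,8,4)$. Here the vectors $4(\alpha_l,\beta_l,\gamma_l)$ are $(3,-9,-5)$, $(3,-5,-9)$, $(-5,-9,3)$, and
$$R_1(\tau_1)=\big(\tfrac{40}7,-20,\tfrac58,\tfrac{65}{14}\big),\qquad R_2(\tau_2)=\big(\tfrac{32}{21},\tfrac13,\tfrac5{12},\tfrac{55}{21}\big).$$
The inadmissible triples therefore lie in a proper algebraic set, so almost every triple is admissible.

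**Theorem 4.4.** *Let $(\mu_1,\mu_2,\mu_3)$ be admissible and let $\mathcal P\subset\mathbb R^4_+$ be compact. There are $C>0$ and $\rho\in(0,1)$, depending only on the triple and $\mathcal P$, such that*
$$\|\mathbf u_\mu-\hat{\mathbf u}_\mu\|_{\mathbb A(\mu)}\le C\rho^m\|\mathbf u_\mu\|_{\mathbb A(\mu)}$$
*for all symmetric meshes, all $\mathbf f$, all $\mu\in\mathcal P$ and all $m\ge1$.*

*Proof.* We write $(Q(\mu);1/\mu)$ as a sum of three holomorphic functions, one of each $\tilde t_l$, and then approximate these by polynomials.

*Step 1: recovering $s$.* Let $\Sigma_l'$ be the union of the spectra of $t_l$ over $c\in[0,1]$. Let $\Sigma_l$ be $\Sigma_l'$ together with the entries of $\tau_l$. Both are compact subsets of $\mathbb R$.

The denominator of $R_l$ has no zero on $\Sigma_l$. For $\gamma_l=0$ this is immediate from (a). Otherwise, the value of (4.3) at $\lambda=-\alpha_l\beta_l/\gamma_l$ is
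$$\alpha_l^2\beta_l^2(\alpha_l^2-\gamma_l^2)(\beta_l^2-\gamma_l^2)/\gamma_l^4\ne0,$$
and the entries of $\gamma_l\tau_l+\alpha_l\beta_l\chi_0$ have the form $\pm(\gamma_l\pm\alpha_l)(\gamma_l\pm\beta_l)\neq0$. The Cayley–Hamilton theorem now gives
$$R_l(t_l)=sI,\qquad R_l(\Sigma_l')\subset[0,1].\tag{4.6}$$

*Step 2: recovering $G_2$.* Let $\mathcal R$ be the vector space of sums $\sum_{l=1}^3\varphi_l(t_l)$, where $\varphi_l$ is a real rational function without poles on $\Sigma_l$. It contains all $t_l^k$, and by (4.6) it contains $sI$ and $st_l$. Condition (b) gives $G_1\subset\mathcal R$. By (4.2) and $\alpha_l\beta_l\ne0$,
$$\beta_lU+\alpha_lV+\gamma_l(X^2+Y^2+Z^2)\in\mathcal R,\qquad l=1,2,3.$$
Hence $U$, $V$ and $X^2+Y^2+Z^2$ belong to $\mathcal R$, again by (b). Now (4.1) shows that
$$(\alpha_l^2-\gamma_l^2)X^2+(\beta_l^2-\gamma_l^2)Y^2\in\mathcal R.$$
The second part of (b) gives $G_2\subset\mathcal R$. Fix a basis $M_1,\dots,M_9$ of $G_2$ and representations $M_i=\sum_l\varphi_{il}(t_l)$.

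*Step 3: the first component.* By (4.4),
$$Q(\mu)=\sum_{i=1}^9\psi_{i,\mu}(s)M_i,$$
where $(1-\delta(\mu)s)\psi_{i,\mu}(s)$ is affine in $s$ with coefficients continuous in $\mu$. Since $\max_{\mathcal P}\delta<1$, the $\psi_{i,\mu}$ are holomorphic and uniformly bounded on a fixed complex neighbourhood of $[0,1]$. Define
$$\phi_{l,\mu}=\sum_{i=1}^9(\psi_{i,\mu}\circ R_l)\,\varphi_{il}$$
near $\Sigma_l'$, and $\phi_{l,\mu}=0$ near the finitely many points of $\Sigma_l\setminus\Sigma_l'$. These functions are holomorphic and uniformly bounded on a fixed neighbourhood of $\Sigma_l$. By (4.6),
$$\sum_l\phi_{l,\mu}(\tilde t_l)=(Q(\mu);v_\mu),$$
where $v_\mu\in\mathbb R^4$ is bounded on $\mathcal P$.

*Step 4: the second component.* By (c), there is a polynomial $p_\mu$ of degree at most seven, with coefficients bounded on $\mathcal P$, such that
$$p_\mu(R_1(\tau_1))=1/\mu-v_\mu,\qquad p_\mu(R_2(\tau_2))=0.$$
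Add $p_\mu\circ R_1$ to $\phi_{1,\mu}$ and subtract $p_\mu\circ R_2$ from $\phi_{2,\mu}$. The two changes cancel in the first component by (4.6). We now have
$$\sum_{l=1}^3\phi_{l,\mu}(\tilde t_l)=(Q(\mu);1/\mu).$$

*Step 5: polynomial approximation.* We use the Bernstein–Walsh theorem [12, Chapter IV] in the following form. Given a compact $\Sigma\subset\mathbb R$ and an open set $\mathcal O\subset\mathbb C$ containing it, there are $C$ and $\rho<1$ such that every holomorphic function bounded by one on $\mathcal O$ is within $C\rho^m$, on $\Sigma$, of a polynomial of degree less than $m$.

Apply this to $\phi_{l,\mu}$ and take real parts to obtain polynomials $p_{l,\mu}$. Since $\tilde t_l$ is symmetric with spectrum $\Sigma_l$,
$$\Big\|(Q(\mu);1/\mu)-\sum_lp_{l,\mu}(\tilde t_l)\Big\|_{\mathfrak A}\le C\rho^m.$$
Thus some $\mathbf v\in\mathcal S_m$ satisfies $|\mathbf u_\mu-\mathbf v|_1\le C\rho^m|\mathbf g|_1$. We have $\mathbf g=T(\mu)\mathbf u_\mu$, and the energy norms are equivalent to $|\cdot|_1$ uniformly on $\mathcal P$. Galerkin optimality completes the proof. ∎

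### 4.4. Failure with Two Krylov Subspaces

In the next theorem, the two instances may be chosen with full knowledge of the source, the mesh and $m$.

**Theorem 4.5.** *Let $\mathcal P\subset\mathbb R^4_+$ be compact with nonempty interior. Consider shape-regular symmetric meshes with mesh size $h\to0$. There is $\varepsilon_0>0$, depending only on $\mathcal P$, with the following property. For every $m$ and all sufficiently small $h$, there is a source $\mathbf f\neq0$ such that, for every pair $(\mu_1,\mu_2)$,*
$$\sup_{\mu\in\mathcal P}\frac{\|\mathbf u_\mu-\hat{\mathbf u}_\mu\|_{\mathbb A(\mu)}}{\|\mathbf u_\mu\|_{\mathbb A(\mu)}}\ge\varepsilon_0.$$

*Proof.* *Step 1: a dimension count.* Fix $c=1/2$. By analyticity, the span of the matrices $Q(\mu)$, $\mu\in\mathcal P$, contains all Taylor coefficients of $Q$ at $\mu_0$. It therefore contains the nine independent generators of $G_2$.

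Choose $\mu^1,\dots,\mu^8\in\mathcal P$ such that the $Q_i=Q(\mu^i)$ are independent at $c=1/2$. On some open interval $\Lambda\subset(0,1)$ containing $1/2$, their Frobenius Gram matrix has smallest eigenvalue at least some $\sigma^2>0$.

At each $c$, all matrices $p_1(t_1)+p_2(t_2)$ lie in ${\rm Span}\{I,t_1,t_1^2,t_1^3,t_2,t_2^2,t_2^3\}$, whose dimension is at most seven. By the Eckart–Young theorem, for arbitrary instances and polynomials,
$$\sum_{i=1}^8\|Q_i-p_{i1}(t_1)-p_{i2}(t_2)\|_F^2\ge\sigma^2,\qquad c\in\Lambda.\tag{4.7}$$

*Step 2: many blocks have $c\in\Lambda$.* We use a Weyl sequence concentrating at the cross point, as is customary for corner spectra (cf. [3]). Work in the space of $H^1(\Omega_1)$ functions vanishing on $\partial\Omega$, with the Dirichlet inner product. Let $P_i$ be the orthogonal projection onto the functions vanishing on $\Gamma_i$.

The coordinates $x=e^{\xi}(\cos\vartheta,\sin\vartheta)$ preserve the Dirichlet integral. Given $c\in(0,1)$, define $\omega>0$ by $\cosh(\omega\pi/2)=1/c$. For $0\neq\zeta\in C_c^\infty(-2,-1)$ and large $K$, set
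$$v_1=\zeta(\xi/K)\cos(\omega\xi)\sinh\big(\omega(\tfrac\pi2-\vartheta)\big),\qquad v_2=-\zeta(\xi/K)\cos(\omega\xi)\sinh(\omega\vartheta).$$
Then $P_iv_i=v_i$, and $|v_i|_1$ is of order $K^{1/2}$.

The function $v_2-cv_1$ has zero normal derivative at $\vartheta=0$. Its Laplacian in $(\xi,\vartheta)$ has $L^2$ norm $O(K^{-1/2})$. Every $w$ vanishing at $\vartheta=\pi/2$ satisfies $\|w\|_{L^2(d\xi\,d\vartheta)}\le|w|_1$ on the half-strip $\xi<0$, by Poincaré's inequality in $\vartheta$. Green's formula therefore gives
$$|P_1v_2-cv_1|_1=O(K^{-1/2}).$$
By symmetry the same holds with the indices exchanged. Hence $|(P_1P_2P_1-c^2)v_1|_1/|v_1|_1\to0$ as $K\to\infty$.

The projections $P_i^h$ onto the finite element spaces $W_i$ converge strongly to $P_i$. So the distance from $c^2$ to the spectrum of the self-adjoint operator $P_1^hP_2^hP_1^h$ tends to zero with $h$. The eigenvalues of this operator in $(0,1)$ are exactly the numbers $c_b^2$, where $c_b$ is the cosine of a plane block $b$. Since $c$ was arbitrary, the number of blocks with $c_b\in\Lambda$ tends to infinity.

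*Step 3: a source that detects the Frobenius norm.* Let
$$\mathcal V=G_m+{\rm Span}\{Q_1,\dots,Q_8\}.$$
Let $\Phi$ be the span of the entries of $M^\top M$, $M\in\mathcal V$, viewed as functions of $c$. Its dimension $N$ is finite and independent of the mesh and the instances.

Tverberg's theorem [11] states that any $3(N+1)+1$ points of $\mathbb R^N$ can be divided into four groups whose convex hulls have a common point. We use it to equalize moments on disjoint supports, a device known from quantum error correction [9]. For small $h$, Step 2 lets us apply it to the evaluation functionals on $\Phi$ at the points $c_b\in\Lambda$. We obtain disjoint sets of blocks $\mathcal B_1,\dots,\mathcal B_4$ and probability weights $w_b$ on each set such that
$$\ell(\varphi)=\sum_{b\in\mathcal B_k}w_b\varphi(c_b),\qquad\varphi\in\Phi,$$
does not depend on $k$.

On each block $b\in\mathcal B_k$, let $\mathbf g$ be $\sqrt{w_b}$ times the $k$-th coordinate vector. Let $\mathbf g$ vanish on all other blocks, and put $\mathbf f=\mathbb A(\mu_0)\mathbf g$. Then $|\mathbf g|_1=2$, and for every $M\in\mathcal V$ acting blockwise,
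$$|M\mathbf g|_1^2=\sum_{k=1}^4\ell\big((M^\top M)_{kk}\big)=\ell\big(\|M\|_F^2\big).$$

Each error $\mathbf u_{\mu^i}-\hat{\mathbf u}_{\mu^i}$ equals $M\mathbf g$ for some $M=Q_i-p_{i1}(t_1)-p_{i2}(t_2)\in\mathcal V$. Since $\ell$ is an average over points of $\Lambda$, (4.7) gives
$$\sum_{i=1}^8|\mathbf u_{\mu^i}-\hat{\mathbf u}_{\mu^i}|_1^2\ge\sigma^2.$$
Finally, $|\mathbf u_\mu|_1\le2/\min_j\nu_j$, and the energy norms are equivalent to $|\cdot|_1$ uniformly on $\mathcal P$. This proves the theorem. ∎

**Remark 4.6.** Theorems 4.4 and 4.5 agree with the sharp improvement at $L=3$ reported in [10], but they do not describe that particular run. Its triple includes an instance with equal values on adjacent quadrants, which violates (a), although almost every perturbation of it is admissible. Also, the source in Theorem 4.5 depends on $m$ and the mesh, so convergence with two instances for one fixed source is not excluded.

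## References

[1] A. Autio and A. Hannukainen, *Compound Krylov subspace methods for parametric linear systems*, arXiv:2109.12206, 2021.

[2] M. Bachmayr and A. Cohen, *Kolmogorov widths and low-rank approximations of parametric elliptic PDEs*, Math. Comp., 86 (2017), pp. 701–724; arXiv:1502.03117.

[3] E. Bonnetier and H. Zhang, *Characterization of the essential spectrum of the Neumann–Poincaré operator in 2D domains with corner via Weyl sequences*, Rev. Mat. Iberoam., 35 (2019), pp. 925–948.

[4] W. Bruns and J. Herzog, *Cohen–Macaulay Rings*, revised ed., Cambridge University Press, 1998.

[5] R. V. Craster and Yu. V. Obnosov, *Four-phase checkerboard composites*, SIAM J. Appl. Math., 61 (2001), pp. 1839–1856.

[6] L. Daniel, O. C. Siong, L. S. Chay, K. H. Lee, and J. White, *A multiparameter moment-matching model-reduction approach for generating geometrically parameterized interconnect performance models*, IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst., 23 (2004), pp. 678–693.

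[7] P. Griffiths and J. Harris, *Algebraic geometry and local differential geometry*, Ann. Sci. École Norm. Sup. (4), 12 (1979), pp. 355–452.

[8] P. R. Halmos, *Two subspaces*, Trans. Amer. Math. Soc., 144 (1969), pp. 381–389.

[9] E. Knill, R. Laflamme, and L. Viola, *Theory of quantum error correction for general noise*, Phys. Rev. Lett., 84 (2000), pp. 2525–2528.

[10] Y. Li, L. T. Zikatanov, and C. Zuo, *Reduced Krylov basis methods for parametric partial differential equations*, arXiv:2405.07139, 2024.

[11] H. Tverberg, *A generalization of Radon's theorem*, J. London Math. Soc., 41 (1966), pp. 123–128.

[12] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed., American Mathematical Society, 1969.
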